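# How Few Signals Are Enough: Communication Limits of Convergent Optimal Control in Stand-alone DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Liu, Chen, Low and Mei proposed a distributed optimal controller for stand-alone DC microgrids that uses line-current measurements and two real signals per line. They call this burden minimal but give no lower bound. This paper determines how far it can be reduced by controllers that come to rest and tolerate arbitrary initial states. Let voltages and signals have precision $\delta$, let a line carry $K$ real signals and $B$ bits, and put $\omega=2^{-B}\delta^{K+2}$. First, every plug-and-play controller has worst-case voltage error $\Omega(\delta+\omega^{1/4})$ as soon as one line satisfying a rank condition is so limited. For generic resistances, every line of a 2-connected network with at least four microgrids qualifies. Second, on a feeder with $2q+2$ microgrids, the worst-case excess cost or limit violation is $\Omega(\delta+\omega^{q/(3q-1)})$. Third, for synchronized voltage-controlled microgrids with known parameter bounds, we construct a controller that can be tuned to voltage error $O(\delta+\omega^{1/4})$ or cost error $O(\delta+\omega^{1/3})$. Thus, in this setting, error $O(\delta)$ takes exactly two signals per line for the operating point and exactly one for the cost.

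**Index Terms**—DC microgrid, distributed control, optimal power flow, communication lower bound, plug-and-play.

## I. Introduction

A cluster of direct current (DC) microgrids may have several owners, each of whom knows only its own cost and capacity. Operating it economically requires solving an optimal power flow (OPF) problem, whose convex relaxation is exact under a common upper voltage limit [2], [3]. Wang *et al.* [1] solve this problem by a primal-dual controller for power-, voltage- and droop-controlled microgrids. In their Remark 2, neighboring voltages are inferred from line currents, so only one multiplier travels in each direction of a line. It is not evident that this is minimal, because the measured voltages can themselves carry information.

That possibility has been exploited before. DC bus signaling uses the voltage level to coordinate sources [4]. Power talk modulates converter set-points to transmit data, and supports economic dispatch without a communication network [5]. Its signaling phases recur periodically, whereas the controller of [1] converges to a constant state.

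Less is known about necessary communication. Bolognani *et al.* [6] show that a class of purely local controllers can fail to regulate distribution voltages. Magnússon *et al.* [7] give upper bounds on the number of bits needed for that task. Lower bounds for convex optimization, such as [8], count the bits of a computation with no physical side channel. To our knowledge, no earlier result quantifies the signals that an OPF controller must maintain on a line whose current is measured.

This paper supplies such bounds. Its contributions are the following.

- **Operating point.** A lower bound is proved for every line satisfying a rank condition. It covers all control modes, provided that the controller settles, tolerates any initial state, and still works when two copies of the network are cross-connected. For cuts, the last requirement is unnecessary.
- **Cost.** A different lower bound is proved for the cost on feeders, by counting over many lines at once.
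- **Tightness.** A controller for synchronized voltage-controlled microgrids matches the first bound up to a constant. It matches the exponent of the second in the limit of long feeders.

Several ideas are borrowed. Splicing equilibria with equal messages comes from the theory of message spaces [9]. Certificates for silent states, graph covers and edge crossing come from distributed computing [10]–[12]. The controller combines quantization index modulation [13], local checking with a global response [14], and the extragradient method [15].

Sections II and III define the model and the OPF problem. Section IV states the lower bounds, and Section V constructs the controller. Section VI treats examples, and Section VII concludes. Proofs are in the appendices.

## II. Network Model

The system is a connected graph $\mathcal G=(\mathcal N,\mathcal E)$ with $n$ microgrids and $m$ lines. Line $(i,k)$ has conductance $g_{ik}>0$, and $g_{ik}=0$ for nonadjacent pairs. Let $N_i$ be the set of neighbors of $i$. With loads $p_i^d$ and voltages $V$, microgrid $i$ generates

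$$p_i(V)=p_i^d+V_i\sum_{k\in N_i}g_{ik}(V_i-V_k).$$

Its voltage, generation and line currents are all functions of $V_k$, $k\in N_i\cup\{i\}$. Its cost $f_i$ and capacity $\overline p_i$ are private.

Time may be discrete or continuous. At each instant a line carries $K$ real signals in $[0,1]$ and $B$ bits, counting both directions together. Each signal or bit has a fixed sender.

We describe microgrid $i$, including its converter and controller, by the set of *local trajectories* that it can produce. Such a trajectory is defined for $t\ge t_0$. It consists of the messages sent and received, and of the local values $V_k^i(t)$, $k\in N_i\cup\{i\}$, of the voltages. There are two restrictions.

1. The set depends on the private data only through $(f_i,\overline p_i)$.
2. Removing an initial segment of a local trajectory leaves a local trajectory. In other words, every internal state is a possible initial state.

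Memory, computation, control mode and knowledge of $\mathcal G$ are unrestricted.

**Definition 1.** Fix a precision $0<\delta\le1$. A *run* consists of actual voltages $V(t)$ and one local trajectory per microgrid, such that $|V_k^i(t)-V_k(t)|\le\delta$, real signals are received with error at most $\delta$, and bits are received correctly. The run is *ideal* if all these errors vanish. It *settles* if $V(t)$ and all messages converge.

Throughout,

$$\omega:=2^{-B}\delta^{K+2}.$$

The positive constants $c,C$ may change between occurrences. They never depend on $\delta$, on $B$, or, in the lower bounds, on the controller.

## III. Optimal Power Flow Problem

### A. OPF Model

Normalize the common voltage limits to $0<\underline V<1$ and $\overline V=1$. The problem is

$$\min_V\ J(V):=\sum_i f_i(p_i(V))\quad\text{s.t.}\quad 0\le p_i(V)\le\overline p_i,\quad \underline V\le V_i\le1. \tag{1}$$

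Call $V$ *flat* if all its entries are equal, that is, if there are no losses. The following assumptions correspond to those of [1].

- **A1:** $p_i^d>0$, $f_i\in C^2(\mathbb R)$, $f_i''\ge\alpha>0$ and $f_i'(0)>0$.
- **A2:** Some feasible $V$ has $p_i(V)<\overline p_i$ for all $i$, and no optimal solution is flat.

### B. Prices and Quadratic Growth

For a price vector $\mu$, define

$$x_i(\mu_i)=\arg\min_{0\le x\le\overline p_i}\{f_i(x)-\mu_ix\},\qquad
\Phi_i(V,\mu)=\sum_{k\in N_i}g_{ik}\big[2\mu_iV_i-(\mu_i+\mu_k)V_k\big].$$

Call $(V^*,\mu^*)$ a *KKT pair* if $V^*\in[\underline V,1]^n$ and, for every $i$,

$$\mu_i^*>0,\quad p_i(V^*)=x_i(\mu_i^*),\quad \Phi_i(V^*,\mu^*)(u-V_i^*)\ge0\ \ \forall u\in[\underline V,1]. \tag{2}$$

Put $Q(V)=\sum_i\mu_i^*(p_i(V)-p_i(V^*))$. Expanding gives the identity

$$Q(V)=\sum_i\frac{\Phi_i(V^*,\mu^*)}{2V_i^*}(V_i^2-V_i^{*2})+\sum_{(i,k)\in\mathcal E}w_{ik}\Big(\frac{V_i}{V_i^*}-\frac{V_k}{V_k^*}\Big)^2, \tag{3}$$

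where $w_{ik}=g_{ik}(\mu_i^*+\mu_k^*)V_i^*V_k^*/2$.

**Lemma 1.** Suppose A1 holds.

1. If $(V^*,\mu^*)$ is a KKT pair and $V^*$ is not flat, then $Q(V)\ge c\|V-V^*\|^2$ on $[\underline V,1]^n$, and $V^*$ is the unique optimum.
2. If A2 also holds, KKT pairs exist and their prices form a compact set $\Lambda\subset(0,\infty)^n$.

Existence and uniqueness are known [1]–[3]. Appendix A gives a short proof because the growth estimate is needed below.

### C. Accuracy of a Controller

Let $\Gamma(V)$ be the maximum of $0$, the excess cost $J(V)-J(V^*)$, and the violations of the constraints in (1).

**Definition 2.** A controller *settles with voltage error $\varepsilon$* on an instance if some ideal run settles and every run satisfies $\limsup_t\|V(t)-V^*\|_\infty\le\varepsilon$. It *settles with cost error $\gamma$* if some ideal run settles and every run satisfies $\limsup_t\Gamma(V(t))\le\gamma$.

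## IV. Lower Bounds on Communication

### A. Voltage Error

Let $\mathcal F$ be a set of $q\ge1$ lines with no common endpoints, and let $T$ be the set of their $2q$ endpoints. Call $\mathcal F$ *regular* if the matrix $(g_{ik})_{i\in T,\,k\notin T}$ has rank $2q$.

A single line is regular if it lies in no triangle and neither end is a leaf. For generic conductances, it is regular whenever it is the middle line of a path on four microgrids.

Let $\mathcal G^{\mathcal F}$ consist of two copies of $\mathcal G$ in which, for each $(i,k)\in\mathcal F$, the lines $(i,k),(i',k')$ are reconnected as $(i,k'),(i',k)$. Their communication channels are reconnected likewise, and each microgrid keeps its controller.

We call a controller *plug-and-play* if its guarantee survives this operation. This holds for any local rule that uses no identifiers and is valid on every topology, which is the form of the guarantee in [1, Theorems 6 and 7].

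**Theorem 2.** Let $\mathcal F$ be regular. There is a compact family of instances on $\mathcal G$ and on the components of $\mathcal G^{\mathcal F}$, satisfying A1 and A2, with the following property. Suppose the lines of $\mathcal F$ carry $K$ real signals and $B$ bits in total, with no limit on the other lines. If a controller settles with voltage error $\varepsilon$ on the whole family, then

$$\varepsilon\ge c\Big(\delta+\delta^{1/2}\big(2^{-B}\delta^K\big)^{1/(4q)}\Big).$$

For a single line, this reads $\varepsilon\ge c(\delta+\omega^{1/4})$. The costs in the family are quadratic, and only their linear coefficients vary.

The bound also has a form without noise. An *equilibrium* is a constant ideal run.

**Corollary 3.** Let $B=0$ and allow signals in $\mathbb R$. Suppose that, on the family of Theorem 2, equilibria exist and all are optimal. Suppose also that the equilibrium messages can be chosen continuously in the cost coefficients. Then $K\ge2q$.

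Both statements are proved in Appendix B.

**Remark 1.** If $\mathcal F$ is a cut, then $\mathcal G^{\mathcal F}$ is just two copies of $\mathcal G$, so no plug-and-play property is required. The proof then also permits control centers and long-range channels. Assign each center to one side, and let $K,B$ count all channels between the sides.

### B. Cost Error

Near the optimum, a price error has only a second-order effect on cost. One may therefore hope to use fewer digits. The next theorem limits this saving.

**Theorem 4.** Let $\mathcal G$ be a path with $2q+2$ microgrids, $q\ge1$, and unit conductances. Let each line carry $K$ real signals and $B$ bits. There is a compact family of instances on $\mathcal G$, satisfying A1 and A2, such that every controller that settles with cost error $\gamma$ on the family has

$$\gamma\ge c\big(\delta+\omega^{q/(3q-1)}\big).$$

The proof, in Appendix C, does not use the plug-and-play property.

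## V. Control Scheme Design

The construction needs one more assumption.

- **A3:** All microgrids are voltage controlled and share a sampling clock, and $\delta\le(1-\underline V)/10$. The designer knows $\alpha$ and bounds $\overline n,\overline g,\overline\mu$ such that $n\le\overline n$, $g_{ik}\le\overline g$ and $\Lambda\subset(0,\overline\mu)^n$.

Now $V_i^i$ is the command of microgrid $i$, and its neighbors read this command with error at most $2\delta$.

Put $v_i=V_i^2$ and $z_i=(v_i,\mu_i)\in[\underline V^2,1]\times[0,\overline\mu]$. Let $Z$ be the product of these rectangles and $\Pi$ the projection onto $Z$. Define

$$F_i(z)=\Big(\frac{\Phi_i(V,\mu)}{2V_i},\ x_i(\mu_i)-p_i(V)\Big),\qquad R(z)=z-\Pi(z-sF(z)).$$

Each $p_i$ is convex in $v$, and each $x_i$ is nondecreasing and $1/\alpha$-Lipschitz. Hence $F$ is the monotone operator of a convex-concave saddle function. It has a Lipschitz constant $L$ determined by A3, and we take $s=1/(2L)$. Both $F_i$ and $R_i$ involve only $i$ and its neighbors.

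**Lemma 5.** Under A1–A3, $\|v-v^*\|+\operatorname{dist}(\mu,\Lambda)\le C\|R(z)\|$ on $Z$. The constant depends on the instance, but is uniform on each of the families in Theorems 2 and 4.

### A. Encoding

A real signal carries $\lfloor1/(3\delta)\rfloor+1$ levels without error. Let $A$ be the integer part of the square root of the resulting number of words on a line. Then $A\ge c(2^B\delta^{-K})^{1/2}$. On each line, fix an injection from pairs of *labels* in $\{0,\dots,A-1\}$ to words.

Let $X=(1-\underline V)/(5\delta)\ge2$. Choose integers

$$1\le M'\le M\le X,\qquad MM'\le XA/2, \tag{4}$$

and put $D=\lfloor X/M\rfloor$, $h=1/M$ and $\rho=1/M'$.

Divide $[\underline V,1]$ into $M$ equal cells and $[0,\overline\mu]$ into $M'$ equal cells, numbered from zero. If $\sqrt{v_i}$ lies in cell $j_i$ and $\mu_i$ in cell $l_i$, the command and label of $z_i$ are

$$V_i^{\rm ref}=\underline V+\frac{1-\underline V}{M}\Big(j_i+\frac{l_i\bmod D}{D}\Big),\qquad \sigma_i=\lfloor l_i/D\rfloor. \tag{5}$$

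The label is valid because $DA\ge XA/(2M)\ge M'$. Distinct commands differ by at least $5\delta$, so neighbors decode them exactly. Thus the fine digits of the voltage carry part of the price, and the label carries the rest.

### B. Distributed Algorithm

Microgrid $i$ stores $z_i$ and a copy of each neighbor's state. Denote this local record by $z^i$. All stored values lie on a finite grid of mesh $\eta=ch^2$, with $c$ small and determined by A3. Time is divided into rounds of fixed length.

1. **Display.** Apply the command (5). For each incident line, form the word from the microgrid's own label and that of its stored copy. Send the components of the word for which this end is the sender.
2. **Check.** Raise an alarm if a neighbor's decoded command disagrees with the stored copy, if a received component disagrees with the locally formed word, or if $\|R_i(z^i)\|>h$.
3. **Spread.** For $\overline n$ samples, pass any alarm to all neighbors.
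4. **Update.** If alarmed, exchange $z$ with the neighbors. Compute and exchange $y=\Pi(z-sF(z))$. Set $z\leftarrow\Pi(z-sF(y))$, exchange it, and store the copies. Round each computed value to the grid. If not alarmed, do nothing.

Steps 3 and 4 use voltage modulation, as in [5]. A bit 1 is sent by moving the displayed command by $5\delta$ toward the farther voltage limit, and a bit 0 by leaving it unchanged. These bits are decoded exactly. A round without an alarm contains no modulation.

### C. Convergence and Accuracy

**Theorem 6.** Suppose A1–A3 hold and every line carries $K$ real signals and $B$ bits, in any directions. In every run, from any initial state, the commands lie in $[\underline V,1]$, and the commands and transmitted messages are constant after $O(M^2)$ rounds. Moreover:

1. With $M=M'=\lfloor\min\{X,(XA/2)^{1/2}\}\rfloor$, the voltage error is at most $C(\delta+\omega^{1/4})$.
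2. With $M=\lfloor\min\{X,(XA/2)^{2/3}\}\rfloor$ and $M'=\lfloor\sqrt M\rfloor$, the cost error is at most $C(\delta+\omega^{1/3})$.

The constants depend on the instance, but are uniform on each of the families in Theorems 2 and 4.

Lemma 5 and Theorem 6 are proved in Appendix D.

**Remark 2.** The controller uses no identifiers and works on $\mathcal G^{\mathcal F}$ when the bounds in A3 cover that network. Hence the order $\delta+\omega^{1/4}$ is optimal. Since $q/(3q-1)\to1/3$, no cost exponent larger than $1/3$ is attainable on all feeders. On a fixed feeder, a gap remains between the two cost exponents.

## VI. Case Studies

### A. Analog Links

For $B=0$ and $\delta\to0$, the results give the following worst-case orders.

| Real signals per line | Voltage error | Cost error |
|:-:|:-:|:-:|
| 0 | $\Theta(\delta^{1/2})$ | $O(\delta^{2/3})$, exponent optimal over feeders |
| 1 | $\Theta(\delta^{3/4})$ | $\Theta(\delta)$ |
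| 2 or more | $\Theta(\delta)$ | $\Theta(\delta)$ |

Without communication, the cost error is already $\Omega(\delta^{4/5})$ on a feeder with six microgrids.

### B. Radial and Meshed Networks

In a radial network with $\ell$ leaves and $n\ge3$, every line not incident to a leaf is a regular cut. With messages along lines and bounded $B$, voltage error $O(\delta)$ therefore needs at least $2(m-\ell)$ real signals, even for a controller designed for that network.

In a 2-connected network with $n\ge4$, every line is the middle of a path on four microgrids. Otherwise its ends would have just one outside neighbor between them, which would be a cut vertex. For generic conductances, a plug-and-play controller therefore needs $2m$ signals, which is exactly the count in [1].

In an $r\times r$ grid with $r\ge4$, the $r$ lines between two central columns form a regular cut. By Remark 1, every communication architecture must carry $2r$ signals across it. Connectivity of the communication graph is therefore not sufficient.

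## VII. Conclusion

Among plug-and-play controllers that settle from arbitrary initial states, the two signals used in [1] cannot be reduced on any regular line if the operating point is to be found to sensor precision. If only cost and limit violations matter, synchronized voltage-controlled microgrids can use one signal per line, and cannot in general use none.

The lower bounds are worst-case statements and do not cover controllers that keep modulating forever. The matching controller is designed to establish tightness rather than speed. It meets generation limits only in steady state, up to the stated error. Extending it to power- and droop-controlled microgrids remains open.

## References

[1] Z. Wang, F. Liu, Y. Chen, S. Low and S. Mei, "Breaking diversity restriction: Distributed optimal control of stand-alone DC microgrids," arXiv:1706.02695, 2017.

[2] L. Gan and S. H. Low, "Optimal power flow in direct current networks," *IEEE Trans. Power Syst.*, 2014.

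[3] J. Li, F. Liu, Z. Wang, S. H. Low and S. Mei, "Optimal power flow in stand-alone DC microgrids," arXiv:1708.05140, 2017.

[4] J. Schönberger, R. Duke and S. D. Round, "DC-bus signaling: A distributed control strategy for a hybrid renewable nanogrid," *IEEE Trans. Ind. Electron.*, 2006.

[5] M. Angjelichinoski, A. Scaglione, P. Popovski and Č. Stefanović, "Decentralized DC microgrid monitoring and optimization via primary control perturbations," arXiv:1703.10467, 2017.

[6] S. Bolognani, R. Carli, G. Cavraro and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, pp. 1111–1123, 2019.

[7] S. Magnússon, G. Qu, C. Fischione and N. Li, "Voltage control using limited communication," arXiv:1704.00749, 2017.

[8] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

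[9] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, 1974.

[10] S. Dolev, M. G. Gouda and M. Schneider, "Memory requirements for silent stabilization," *Acta Informatica*, 1999.

[11] D. Angluin, "Local and global properties in networks of processors," *Proc. STOC*, 1980.

[12] M. Baruch, P. Fraigniaud and B. Patt-Shamir, "Randomized proof-labeling schemes," *Proc. PODC*, 2015.

[13] B. Chen and G. W. Wornell, "Quantization index modulation: A class of provably good methods for digital watermarking and information embedding," *IEEE Trans. Inf. Theory*, 2001.

[14] B. Awerbuch, B. Patt-Shamir, G. Varghese and S. Dolev, "Self-stabilization by local checking and global reset," *Proc. WDAG*, 1994.

[15] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekon. Mat. Metody*, 1976. See also F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003, Sec. 12.1.

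[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

## Appendix A: Proof of Lemma 1

1\) Put $u_i=\mu_i^*V_i^*$. Since $V^*$ is not flat,

$$\sum_i\frac{\Phi_i(V^*,\mu^*)}{u_i}=\sum_{(i,k)\in\mathcal E}g_{ik}\Big(4-\frac{V_i^*}{V_k^*}-\frac{V_k^*}{V_i^*}-\frac{u_i}{u_k}-\frac{u_k}{u_i}\Big)<0.$$

So some $\Phi_j$ is negative, and $V_j^*=1$. On the voltage box, every term of (3) is nonnegative. With $t_i=V_i/V_i^*$, it follows that

$$Q(V)\ge c(1-t_j)^2+c\sum_{(i,k)\in\mathcal E}(t_i-t_k)^2\ge c\|V-V^*\|^2,$$

by connectivity. On a fixed network, the constant is uniform when the prices stay in a compact subset of $(0,\infty)^n$ and $V^*$ stays away from flat vectors. For feasible $V$, the definition of $x_i$ gives $J(V)-J(V^*)\ge Q(V)$. This proves optimality and uniqueness.

2\) Minimize $\sum_if_i(x_i)$ subject to $p_i(\sqrt v)\le x_i$, $0\le x_i\le\overline p_i$ and $v\in[\underline V^2,1]^n$. This problem is convex, and A2 is Slater's condition for it. The multipliers $\mu^*\ge0$ of the constraints $p_i\le x_i$ therefore form a nonempty compact set. At an optimum, $x_i=x_i(\mu_i^*)$ and the last condition of (2) holds.

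If $\mu^*=0$, then $x=0$, contradicting $\sum_ip_i\ge\sum_ip_i^d>0$. If only some prices vanish, choose $i$ with $\mu_i^*=0$ and a neighbor of positive price. Then $\Phi_i<0$, so $V_i^*=1$ and $p_i\ge p_i^d>0=x_i$, again a contradiction. Hence $\mu^*>0$, and complementary slackness gives (2). Conversely, the prices of every KKT pair are such multipliers. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 3

### A. Proof of Theorem 2

*Step 1: A family with one common optimum.* Fix $a$ with $\max\{\underline V,1/2\}<a<1$. Let $V_i^\circ=a$ on $T$ and $V_i^\circ=1$ elsewhere. With $d=\max_i\sum_kg_{ik}$, take $p_i^d=d+1$ and $\overline p_i=2d+2$. Throughout the voltage box, each generation is then at distance at least 1 from its limits.

Let $T_1$ be the set of microgrids outside $T$ with a neighbor in $T$, and let $T_2$ contain the remaining ones. Take prices $1$ on $T$ and $2a-1$ elsewhere. At $V^\circ$, substitution gives

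$$\Phi_i=0\quad(i\in T\cup T_2),\qquad \Phi_j=-2(1-a)^2\sum_{i\in T}g_{ij}<0\quad(j\in T_1).$$

Now set $\mu_i=1+\theta_i$ on $T$. By regularity, the prices on $T_1$ can be perturbed linearly in $\theta$ so that $\Phi_i=0$ on $T$. On $T_2$ we have $\Phi_j=\sum_kg_{jk}(\mu_j-\mu_k)$, so harmonic extension keeps these equations satisfied. For $\theta$ in a small closed cube $\Theta\subset\mathbb R^{2q}$ centered at zero, the prices remain positive and $\Phi_j<0$ on $T_1$.

Take

$$f_i(x)=\tfrac\alpha2\big(x-p_i(V^\circ)\big)^2+\mu_i(\theta)x,$$

with $\alpha$ small enough for A1. Then $(V^\circ,\mu(\theta))$ is a KKT pair, so $V^\circ$ is the unique optimum for every $\theta$.

On $\mathcal G^{\mathcal F}$, give the two copies arbitrary parameters $\theta,\theta'\in\Theta$. All these instances satisfy A2. Indeed, flat voltages give strictly feasible generation. At a flat optimum, the numbers $\Phi_i$ computed from the marginal costs would have a common sign and sum to zero. They would all vanish, forcing equal marginal costs. This is impossible for small $\Theta$ and $\alpha$, since the marginal costs are near $1$ on $T$ and near $2a-1$ elsewhere.

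*Step 2: Signatures.* Shifting one actual voltage of a settling ideal run by $+\delta$ or $-\delta$ gives two runs. Hence $\varepsilon\ge\delta$. We may assume $2\varepsilon<\min\{a-\underline V,1-a\}$, since otherwise the claim holds for small $c$.

For each $\theta$, choose a settling ideal run on $\mathcal G$. Partition $[a-\varepsilon,a+\varepsilon]$ and $[0,1]$ into as few cells of length at most $\delta/2$ as possible. The *signature* of $\theta$ lists the cells of the limiting voltages on $T$, the cells of the limiting real signals on $\mathcal F$, and the limiting bits on $\mathcal F$. The number of signatures is at most

$$(5\varepsilon/\delta)^{2q}(3/\delta)^K2^B. \tag{B.1}$$

*Step 3: Crossing.* Suppose $\theta$ and $\theta'$ have the same signature. After some time, their voltages on $T$ and real signals on $\mathcal F$ differ by at most $\delta$, and their bits on $\mathcal F$ agree. From that time on, the same actual voltages and local trajectories form a run on $\mathcal G^{\mathcal F}$.

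The limit of this run is within $\varepsilon$ of $V^\circ$ on both copies. It is also within $\varepsilon$ of the optimum $V^\times$ of the crossed instance, taken componentwise. So $\|V^\times-V^\circ\|_\infty\le2\varepsilon$.

Take $i\in T$ in the first copy, and let $k$ be its partner in $\mathcal F$. The voltage $V_i^\times$ is interior, so the function $V\mapsto\Phi_i(V,f'(p(V)))$ of the crossed instance vanishes at $V^\times$. At $V^\circ$ it equals $ag_{ik}(\theta_k-\theta_k')$, because only the price of $k$ has been replaced. This function is uniformly Lipschitz, and $k$ ranges over all of $T$. Therefore

$$\|\theta-\theta'\|_\infty\le C\varepsilon. \tag{B.2}$$

*Step 4: Counting.* By (B.2), each signature class lies in a cube of side $C\varepsilon$. These cubes cover $\Theta$, so (B.1) gives

$$c\le\varepsilon^{4q}\delta^{-2q-K}2^B.$$

Together with $\varepsilon\ge\delta$, this proves the theorem. ∎

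### B. Proof of Corollary 3

Every equilibrium of an instance $\theta$ has voltages $V^\circ$. Two equilibria with equal messages on $\mathcal F$ therefore cross to an equilibrium on $\mathcal G^{\mathcal F}$. It is optimal, so Step 3 gives $\theta=\theta'$. The messages thus define a continuous injection $\Theta\to\mathbb R^K$. By invariance of domain, $K\ge2q$. ∎

## Appendix C: Proof of Theorem 4

*Step 1: The family.* Number the microgrids $0,\dots,2q+1$, and give each the load 3. Let $S=\{2,\dots,2q-1\}$, which is empty if $q=1$. Choose $a$ as in Appendix B. Let $V^\circ$ equal $1$ at the two ends and $a$ elsewhere.

The parameters are a voltage profile $U$ near $V^\circ$ with $U_0=U_{2q+1}=1$, and two prices $\theta=(\mu_0,\mu_1)$ near $(2a-1,1)$. The equations

$$\Phi_i(U,\mu)=0,\qquad i=1,\dots,2q, \tag{C.1}$$

determine the other prices recursively. Each equation can be solved for either $\mu_{i+1}$ or $\mu_{i-1}$. Hence $\theta$ and $(\mu_{2q},\mu_{2q+1})$ determine each other linearly, with coefficients smooth in $U$.

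At the central parameters, the interior prices are $1$, the end prices are $2a-1$, and $\Phi_0=\Phi_{2q+1}=-2(1-a)^2$. Restrict the parameters to a small neighborhood in which these signs persist uniformly.

Take $f_i(x)=\alpha x^2/2+b_ix$ with $\alpha$ small, and set

$$b_i=\mu_i-\alpha p_i(U),\quad \overline p_i=6\quad(i\notin S);\qquad b_i=\tfrac12,\quad \overline p_i=p_i(U)\quad(i\in S).$$

We may assume $\nu_i:=\mu_i-f_i'(\overline p_i)\ge1/4$ on $S$. Then $(U,\mu)$ is a KKT pair, and $U$ is the unique optimum.

For A2, lower $V_i^\circ$ by $t(i-1)(2q-i)$ on $S$, with small $t>0$. This strictly reduces every generation on $S$. The resulting point satisfies the first part of A2 for all parameters near the center.

An instance is specified by one number per microgrid: $b_i$ outside $S$, and $\overline p_i$ in $S$. The map from $(U,\theta)$ to these $2q+2$ numbers is continuous. It is injective, because the data determine the optimum $U$ and then $\theta$. By invariance of domain, its image contains a closed cube around the central data. This cube is our family. It is closed under joining the left part of one instance to the right part of another, and it contains the instances of all parameters sufficiently close to the center.

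*Step 2: Nearly optimal points.* We may assume that $\gamma$ is small. If $\Gamma(V)\le\gamma$, convexity of the costs gives

$$\gamma\ge Q(V)+\sum_{i\in S}\nu_i\big(\overline p_i-p_i(V)\big).$$

Expand $Q$ by (3). Every term on the right is at least $-C\gamma$, so every term has absolute value at most $C\gamma$. Consequently,

$$|V_0-1|\le C\gamma,\qquad \|V-U\|\le C\sqrt\gamma,\qquad |p_i(V)-\overline p_i|\le C\gamma\quad(i\in S). \tag{C.2}$$

Shifting $V_0$ by $\pm\delta$ in a settling ideal run now shows that $\delta\le C\gamma$.

*Step 3: One line determines the prices.* Restrict $U$ to $\|U-V^\circ\|_\infty\le\sqrt\gamma$, and let $\theta$ range over a fixed small square. Choose a settling ideal run for each $(U,\theta)$. By (C.2), its limiting voltages are within $C\sqrt\gamma$ of $V^\circ$.

On each line $e_j=(2j-1,2j)$, $j=1,\dots,q$, define a signature as in Appendix B, using the two end voltages and the messages. The number of possible signatures on one line is at most

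$$C(\sqrt\gamma/\delta)^2\delta^{-K}2^B=C\gamma/\omega.$$

Suppose $(U,\theta)$ and $(U',\theta')$ have the same signature on $e_j$. Join the left part of the first run to the right part of the second. After some time this is a run of an instance $(U'',\theta'')$ in the family. Its limit is within $C\sqrt\gamma$ of $V^\circ$, and by (C.2) so is $U''$.

The new instance shares $b_0,b_1$ with the first one, so $\|\theta''-\theta\|\le C\sqrt\gamma$. It shares $b_{2q},b_{2q+1}$ with the second one, so solving (C.1) backwards gives $\|\theta''-\theta'\|\le C\sqrt\gamma$. Thus

$$\|\theta-\theta'\|\le C\sqrt\gamma. \tag{C.3}$$

*Step 4: All lines together determine the capacities.* Choose at least $c/\gamma$ values of $\theta$ whose mutual distances exceed the bound in (C.3). Let $n_j(\theta)$ be the number of signatures that occur on $e_j$ as $U$ varies. Different chosen values use disjoint sets of signatures, so $\sum_\theta n_j(\theta)\le C\gamma/\omega$ for each $j$. Some chosen $\theta$ therefore satisfies

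$$\sum_jn_j(\theta)\le C\gamma^2/\omega.$$

Fix this $\theta$. At most $(C\gamma^2/\omega)^q$ tuples of signatures occur on $e_1,\dots,e_q$. A tuple determines all interior limiting voltages to within $\delta\le C\gamma$. By (C.2), it confines $(\overline p_i)_{i\in S}$ to a cube of side $C\gamma$ in $\mathbb R^{2q-2}$.

At $V^\circ$, the Jacobian of $(p_i)_{i\in S}$ with respect to $(U_i)_{i\in S}$ is $a$ times the nonsingular matrix $\operatorname{tridiag}(-1,2,-1)$. By the inverse function theorem, the capacities fill a cube of side $c\sqrt\gamma$ as $U$ varies. Covering it requires at least $c\gamma^{-(q-1)}$ tuples, which is also true when $q=1$. Hence

$$c\gamma^{-(q-1)}\le(\gamma^2/\omega)^q,$$

that is, $\gamma\ge c\,\omega^{q/(3q-1)}$. Together with $\delta\le C\gamma$, this proves the theorem. ∎

## Appendix D: Proofs of Lemma 5 and Theorem 6

### A. Proof of Lemma 5

Put $y=z-R(z)$ and $e=R(z)/s+F(y)-F(z)$. Then $\|e\|\le C\|R(z)\|$, and $e-F(y)$ belongs to the normal cone of $Z$ at $y$. It suffices to prove the bound for $y$ with $\|e\|$ on the right. Since $Z$ is bounded, we may assume that $\|e\|$ is small.

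Write $y=(v,\mu)$ and $V=\sqrt v$. Let $\mu^*\in\Lambda$ be nearest to $\mu$, and put $z^*=(v^*,\mu^*)$ and $\Delta=\|v-v^*\|+\|x(\mu)-x(\mu^*)\|$. Convexity of $\mu^{\mathsf T}p$ in $v$ gives

$$\langle e,y-z^*\rangle\ge\langle F(y),y-z^*\rangle\ge Q(V)+\langle x(\mu)-x(\mu^*),\mu-\mu^*\rangle\ge c\Delta^2. \tag{D.1}$$

The last step uses Lemma 1 and the fact that each $x_i$ is nondecreasing and $1/\alpha$-Lipschitz. In particular, $\Delta$ is small. We claim that

$$\|\mu-\mu^*\|\le C(\Delta+\|e\|). \tag{D.2}$$

The set $\Lambda$ is the polyhedron defined by $\mu\ge0$, the sign conditions on $\Phi(V^*,\mu)$ in (2), and the interval conditions $\mu_i\in x_i^{-1}(p_i(V^*))$.

For small $\Delta$, every voltage limit active at $v$ is active at $v^*$. So $\mu$ violates the sign conditions by at most $C(\Delta+\|e\|)$. If $x_i(\mu_i)\ne p_i(V^*)$, then $x_i(\mu_i)$ is interior for small $\Delta$. In that case $\mu_i=f_i'(x_i(\mu_i))$ is within $C\Delta$ of $f_i'(p_i(V^*))$, which belongs to the required interval.

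Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear inequalities. This gives (D.2). Substitution in (D.1) yields $\Delta^2\le C\|e\|(\Delta+\|e\|)$. Thus $\Delta\le C\|e\|$, and the bound follows.

It remains to check uniformity. In both families, the optimum and its unique prices depend continuously on the data, so (D.1) is uniform by compactness. In Appendix B, every generator stays away from its limits, so (D.2) follows directly from $\mu_i=f_i'(x_i(\mu_i))$. In Appendix C, this argument applies to $\mu_0$ and $\mu_1$. The remaining prices then follow from the recursion (C.1), which $\mu$ satisfies up to $C(\Delta+\|e\|)$. ∎

### B. Proof of Theorem 6

*Termination.* The commands lie in $[\underline V,1]$ by construction. All decoding is exact, so in each complete round either every microgrid updates or none does. A round without an alarm changes no state, and is therefore followed only by such rounds.

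After an update, all copies are correct. A further alarm then implies $\|R(z)\|>h$.

We use the extragradient inequality [15]. If $F$ is monotone and $L$-Lipschitz on $Z$, $R(z^*)=0$, and $z^+$ is the unrounded update of Step 4, then

$$\|z^+-z^*\|^2\le\|z-z^*\|^2-(1-s^2L^2)\|R(z)\|^2.$$

Every KKT pair supplies such a $z^*$. Rounding changes the left side by at most $C\eta\le h^2/4$. Each update after the first thus reduces $\|z-z^*\|^2$ by at least $h^2/2$. There are $O(M^2)$ updates.

*Voltage error.* Consider a round without an alarm. The two ends of every line have formed the same word, and all commands agree with the stored copies. By (5), each copy lies in the same voltage cell and price cell as the true state. Hence $z^i$ differs from $z$ by at most $Ch$ in the voltages and $C\rho$ in the prices.

Since $\|R_i(z^i)\|\le h\le\rho$, we have $\|R(z)\|\le C\rho$. Lemma 5 gives

$$\|v-v^*\|+\operatorname{dist}(\mu,\Lambda)\le C\rho. \tag{D.3}$$

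The actual voltages are within $h+\delta\le2h$ of $\hat V:=\sqrt v$. The voltage error is therefore at most $C\rho$.

*Cost error.* We show that $\Gamma(\hat V)\le C(h+\rho^2)$. This suffices because $\Gamma$ is Lipschitz on bounded sets. We may assume that $\rho$ is small.

By (D.3), each $\mu_i$ is farther than $h$ from $0$ and $\overline\mu$. The projection in the price component of $R_i(z^i)$ is therefore inactive. That component does not involve the neighbors' prices, so

$$|p_i(\hat V)-x_i(\mu_i)|\le Ch.$$

This bounds the constraint violations. The definition of $x_i$ and convexity in $v$ also give

$$J(\hat V)-J(V^*)\le\mu^{\mathsf T}\big(p(\hat V)-p(V^*)\big)+Ch\le\sum_iF_i^v(z)(v_i-v_i^*)+Ch, \tag{D.4}$$

where $F_i^v$ is the voltage component of $F_i$.

Put $\varphi_i=F_i^v(z^i)$, and let $\tilde v_i$ be the projection of $v_i-s\varphi_i$ onto $[\underline V^2,1]$. Then $|v_i-\tilde v_i|\le h$, and the projection inequality gives

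$$s\varphi_i(\tilde v_i-v_i^*)\le(v_i-\tilde v_i)(\tilde v_i-v_i^*)\le h.$$

So $\varphi_i(v_i-v_i^*)\le Ch$. Since $|F_i^v(z)-\varphi_i|\le C\rho$, (D.3) bounds (D.4) by $C(h+\rho^2)$.

*Choice of parameters.* Both choices in the theorem satisfy (4), and $XA\ge c\,\omega^{-1/2}$. The first gives $\rho\le C(\delta+\omega^{1/4})$. The second gives $\rho^2\le4h$ and $h\le C(\delta+\omega^{1/3})$. Uniformity on the two families follows from Lemma 5 and compactness. ∎
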